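# Centdian and ordered median subtrees on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of a tree shaped facility of length at most $L$ on a network that need not be a tree. Suppose that the network is planar or, more generally, excludes a fixed minor. For every fixed $\varepsilon>0$ we find, in deterministic polynomial time, a subtree of length at most $(1+\varepsilon)L$ whose cost is at most $1+\varepsilon$ times the optimum for length $L$. The cost may be the doubly weighted centdian, any convex ordered median of the weighted distances, or a sum of a fixed number of such criteria. These results follow from a scheme for arbitrary nondecreasing convex customer costs, in which distances may be dilated by $1+\varepsilon$. Unless P = NP, the slack in the length is necessary even on planar networks, and no such scheme exists on general networks.

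*Keywords:* Location; Centdian; Ordered median; Planar networks; Approximation schemes

## 1. Introduction

The centdian criterion of Halpern [13] balances the total distance travelled by the customers against the distance of the worst served one. Tamir, Puerto and Pérez-Brito [24] applied it to a tree shaped facility of given length, with separate weights in its two parts, and obtained an $O(n\log n)$ algorithm on tree networks. Puerto and Tamir [21] solved the continuous problem on trees for all convex ordered median objectives, and Rozanov and Tamir [22] proved that the solutions can be taken nested.

The application proposed in [24] is a light railway. The streets in which a railway is laid do not form a tree, although they usually form a nearly planar network. The methods above rely on the convexity of distances on a tree, which is lost when there are cycles. On general networks the problem is NP-hard [12], and the known guarantees lose more than a factor $1+\varepsilon$. There are bicriteria algorithms for service radii [18] and for the median objective [15], both in models with separate construction and service lengths. There are also constant factor algorithms for the sum of the length and the median cost [23].

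In this paper we show that, on networks excluding a fixed minor, the length and the cost can be approximated simultaneously and arbitrarily well. This holds for the centdian and for all convex ordered medians, with or without partial edges. We know of no earlier scheme for these problems, even on planar networks.

The closest schemes are those for planar Steiner trees [3], planar facility location [8], and subset tours in minor-free graphs [7,16]. Recently Le [17] embedded planar graphs into graphs of logarithmic treewidth, with an extension to minor-free graphs. Such embeddings control each distance in expectation, which does not bound a maximum over the customers. The Steiner tree problem is a special case of our model, and we make no claim of priority for that case.

The schemes in [3,7,16] start from a subnetwork that is not much longer than the optimum and contains a good solution. Here no list of nodes that the facility must visit is given, and the paths of the customers may be far longer in total than the facility. We therefore prove two reductions. The first replaces the customers by a subset whose access radii add up to $O(L)$. The second builds, for such a subset, a subnetwork of length $O(L)$ that nearly preserves both the length of a subtree and its distance to each customer. Both rest on the sparsity theorem of Bourneuf and Pilipczuk [4]. Other borrowed ideas are credited where they are used.

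Section 2 states the problem and the results. Sections 3 and 4 give the two reductions. Section 5 assembles the algorithm, and Section 6 concludes.

## 2. Formulation of the subtree problem on a network

Let $G=(V,E)$ be a connected network with $n$ nodes and positive rational edge lengths. Let $A(G)$ be the continuum of points on its edges, $d$ the distance, and $\ell(X)$ the length of $X$. In the *continuous* model a subtree may use partial edges, and in the *discrete* model it may not. We also call a connected subgraph a subtree, since a spanning tree of it serves the nodes equally well. Throughout, $G$ has no $K_h$ minor, where $h\ge 4$ is fixed. Planar networks have $h=5$.

Given weights $w_v\ge0$ and multipliers $\lambda_1\ge\dots\ge\lambda_n\ge0$, the *convex ordered median* of $X$ is $\sum_k\lambda_kx_{(k)}$, where $x_{(1)}\ge\dots\ge x_{(n)}$ are the numbers $w_vd(v,X)$. The centdian objective of [24],

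$$\max_v u_vd(v,X)+\sum_v w_vd(v,X),$$

is a sum of two such functions with different weights.

A *cost function* is a nondecreasing convex function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. We assume that its values at rational points are rational or infinite and computable in polynomial time. Note that $\varphi(t)/t$ is nondecreasing.

**Theorem 1.** *Fix $h$ and $\varepsilon>0$. In either model there is a deterministic polynomial time algorithm with the following property. Given a $K_h$-minor-free network, $L>0$ and cost functions $\varphi_v$, $v\in V$, it either reports correctly that no subtree $X$ with $\ell(X)\le L$ satisfies $\sum_v\varphi_v(d(v,X))\le1$, or returns a subtree $X$ with*

$$\ell(X)\le(1+\varepsilon)L,\qquad \sum_v\varphi_v\!\left(\frac{d(v,X)}{1+\varepsilon}\right)\le1 .$$

For example, let $\varphi_v(t)=w_vt/S$ when $u_vt\le z$, and $\varphi_v(t)=\infty$ otherwise. Then every attainable triple $(L,z,S)$ of positive bounds on the length, the center value and the median value is met within $1+\varepsilon$ in all three coordinates.

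**Theorem 2.** *Fix $h$, $j$ and $\varepsilon>0$. Let $C$ be a sum of $j$ convex ordered medians, each with its own weights and multipliers, given as part of the input. In either model, on a $K_h$-minor-free network and for $L>0$, one can find in deterministic polynomial time a subtree $X$ with*

$$\ell(X)\le(1+\varepsilon)L,\qquad C(X)\le(1+\varepsilon)\min\{C(X'):\ell(X')\le L\}.$$

**Proposition 1.** *Unless P = NP, no polynomial time algorithm achieves a finite ratio for the centdian on planar networks while keeping $\ell(X)\le L$, and Theorem 2 fails on general networks.*

**Proof.** Give weight 1 to some terminals and weight 0 to the other nodes. The cost is zero exactly when $X$ contains all the terminals. The Steiner tree problem is NP-hard on planar networks [11], and it has no approximation scheme on general networks unless P = NP [6]. □

Thus, if P ≠ NP, a minor-closed class admits the scheme of Theorem 2 if and only if it is not the class of all graphs.

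The next result lets us work in the discrete model from now on. New nodes get zero cost, and subdivision creates no $K_h$ minor.

**Proposition 2.** *For $0<\varepsilon\le1$ one can compute in polynomial time a subdivision $G'$ of $G$ and a list of intervals of length $L$ with the following property. For every continuous subtree $X$ with $\ell(X)\le L$, either a discrete subtree of $G'$ of length at most $(1+2\varepsilon)L$ is at least as close as $X$ to every node of $G$, or a listed interval is at distance at most $(1+\varepsilon)d(v,X)$ from every node $v$ of $G$.*

**Proof.** Subdivide each edge with spacing $\varepsilon L/(2|E|)$, up to distance $3L$ from both ends. List the intervals of length $L$ whose distance along their edge from one of its ends is $\varepsilon L(1+\varepsilon)^i$ for an integer $i\ge0$.

Suppose that $X$ lies inside an edge. Extend it until it has length $L$ or reaches a node. If it is then within $\varepsilon L$ of an end, extend it to that end. Otherwise slide it towards the nearer end until it is a listed interval. The gap on the other side grows by a factor of at most $1+\varepsilon$.

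In the remaining cases we have a subtree of length at most $(1+\varepsilon)L$ containing a node. Extend each of its at most $2|E|$ partial edges to a node of $G'$. □

We use two known structural results.

**Fact A** [4, Theorem 1.7]. *For every $h$ and $\kappa>1$ there is a number $c$ with the following property. Given a $K_h$-minor-free network and $\mu>0$, one can compute in polynomial time a partition of $V$ into clusters of diameter at most $\mu$, and a linear order of the clusters, such that $|W(Q)|\le c$ for every cluster $Q$. Here $W(Q)$ is the set of clusters $Q'$ that can be reached from $Q$ by a path of length at most $\kappa\mu$ meeting no cluster earlier than $Q'$.*

We call $\kappa\mu$ the *range*. We fix one node in each cluster, its *hub*, and identify clusters with their hubs.

**Fact B** [9]. *For fixed $h$ and any $k$, the edges of a $K_h$-minor-free graph can be partitioned in polynomial time into $k$ classes such that contracting any one class leaves a graph of treewidth $O_h(k)$.*

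## 3. Reducing the set of customers

In this section and in the proof of Theorem 1, lengths are scaled so that $L=1$, and $\varepsilon\le1/5$. We suppose that there is a subtree $X^*$ with $\ell(X^*)\le1$ and $\sum_v\varphi_v(d(v,X^*))\le1$, and that one of its nodes $r$ is known. A *constant* depends only on $h$ and $\varepsilon$. A *scale* is an integer power of 2.

### 3.1. Access radii

Let $\psi\ge0$ be a 1-Lipschitz function on $A(G)$ with $\psi(r)=0$, and let $X$ be a subtree containing $r$. For $0<\eta<1$ and a scale $\sigma$, let $N_\sigma(X,\eta)$ be a maximal set of nodes $x\in X$ with $\eta\sigma<\psi(x)\le2\sigma$ and with pairwise distances greater than $\eta\sigma$.

**Proposition 3.** $\sum_\sigma\sigma|N_\sigma(X,\eta)|\le(2/\eta)\big(1+\log_2(6/\eta)\big)\ell(X)$.

**Proof.** Each $x\in N_\sigma(X,\eta)$ has $d(x,r)>\eta\sigma$. Take the initial part, of length $\eta\sigma/2$, of a path in $X$ from $x$ to $r$. For fixed $\sigma$ these parts are disjoint, and on them $\eta\sigma/2\le\psi\le3\sigma$. Hence a point belongs to such a part for at most $1+\log_2(6/\eta)$ scales. □

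The radii in the next proof adapt those of Mettu and Plaxton [19] to convex costs.

**Proposition 4.** *One can compute a set $P\subseteq V$ containing $r$, and a 1-Lipschitz function $\psi\ge 0$ with $\psi(r)=0$, such that:*

(a) *if $d(p,X)\le\psi(p)$ for all $p\in P$, then $d(v,X)\le\psi(v)$ for all $v\in V$;*

(b) *some subtree $X_0\supseteq X^*$ has $\ell(X_0)\le1+2\varepsilon$ and $d(p,X_0)\le\frac23\psi(p)$ for all $p\in P$, and moreover $\sum_{p\in P}\psi(p)\le6$;*

(c) *$\sum_v\varphi_v(\delta_0\psi(v))\le1$ for a constant $\delta_0>0$.*

**Proof.** For a node $v$ and $t>0$ consider the condition

$$d(v,r)\le t\quad\text{or}\quad\sum_{x\in V:\ d(v,x)\le t}\varphi_x(t)\ge t/\varepsilon. \tag{1}$$

If it holds for $t$, it holds for all larger values. Let $\sigma_0$ be a scale smaller than half the shortest edge. Put $\rho(v)=0$ if (1) holds at $\sigma_0$. Otherwise let $\rho(v)$ be the least scale at which it holds. Thus (1) fails for $0<t\le\rho(v)/2$.

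Scan the nodes by nondecreasing $\rho$. Put $v$ into $P$ if $d(v,p)>3\rho(v)+3\rho(p)$ for all $p$ already in $P$. All nodes with $\rho=0$, including $r$, are selected. Define

$$\psi(x)=\min_{p\in P}\{d(x,p)+3\rho(p)\}.$$

Then $\psi(p)=3\rho(p)$ on $P$, and $\psi(v)\le9\rho(v)$ on $V$. Part (a) is the triangle inequality.

For (b), join to $X^*$ by a shortest path every $p\in P$ with $D_p=d(p,X^*)>2\rho(p)$. For such $p$ let $t=\max\{\rho(p),\sigma_0\}$. Then $D_p>2t$, so the second alternative of (1) holds at $t$. The nodes within $t$ of $p$ are at distance at least $D_p/2\ge t$ from $X^*$, so together they pay at least $D_p/(2\varepsilon)$. These sets of nodes are disjoint for different $p$. Hence $\sum D_p\le2\varepsilon$.

The balls of radius $3\rho(p)$ about the points $p\in P$ are disjoint in $A(G)$. The subtree $X_0$ contains $r$ and comes within $2\rho(p)$ of $p$, so it has length at least $\rho(p)$ in the ball about $p$. Therefore $\sum_P\psi(p)\le3\ell(X_0)\le6$.

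For (c), the nodes with $d(v,X_0)\ge\psi(v)/128$ contribute at most 1 to $\sum_v\varphi_v(\psi(v)/128)$. Let $v$ be any other node, with $\sigma/2<\psi(v)\le\sigma$. It lies within $\sigma/64$ of some $x\in N_\sigma(X_0,1/128)$. Then $\rho(x)\ge\psi(x)/9>\sigma/32$, so (1) fails for $x$ at $t=\sigma/64$. All the nodes assigned in this way to $x$ at scale $\sigma$ therefore contribute less than $\sigma/(64\varepsilon)$ together. By Proposition 3 the whole sum is at most a constant $c_0\ge1$. By convexity we may take $\delta_0=1/(128c_0)$. □

Call a subtree $X$ *anchored* if $\ell(X)\le2$ and $d(p,X)\le\psi(p)$ for all $p\in P$. It then contains every node with $\psi(v)=0$. The subtree $X_0$ is anchored.

### 3.2. Demands and hubs

Fix a constant $0<\delta\le\min\{1/10,\varepsilon\delta_0/20\}$. The *scale* of a node with $\psi(v)>0$ is the scale $\sigma$ with $\sigma/2<\psi(v)\le\sigma$. We treat each scale separately, and write $\mu=\delta\sigma$.

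A *demand* is a pair $e=(v,t)$, where $v$ has scale $\sigma$, $t$ is a positive multiple of $\mu$, and $t+6\mu<\psi(v)$. Its *penalty* is $\pi_e=\varphi_v(t)-\varphi_v(t-\mu)$, taken to be infinite when $\varphi_v(t)=\infty$.

Apply Fact A with diameter $\mu$ and range $4\sigma$. The resulting bound $c$ is a constant. For any node $v$, let its *label* $\Lambda(v)$ consist of the clusters that are earliest on some path of length at most $2\sigma$ starting at $v$. Then $|\Lambda(v)|\le c$. Joining two such paths at $v$ shows that

$$q,q'\in\Lambda(v),\ q\text{ earlier than }q'\quad\Longrightarrow\quad q\in W(q'). \tag{2}$$

For anchored $X$, let $U_\sigma(X)$ be the union of the labels of the nodes in $N_\sigma(X,\delta)$. By Proposition 3 there is a constant $c_1$ with

$$\sum_\sigma\sigma|U_\sigma(X)|\le c_1. \tag{3}$$

Let $a_v(q)$ be $d(v,q)$ rounded up to a multiple of $\mu$. The *items* of the demand $e=(v,t)$ form the set

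$$I(e)=\{(q,\,t-a_v(q)):\ q\in\Lambda(v),\ a_v(q)\le t+9\mu\}.$$

This set has at most one item for each hub. It is nonempty, since it includes the hub of the cluster of $v$. Over all the demands of one scale, a hub occurs in at most $2/\delta$ different items.

An item $(q,y)$ is *$s$-met* by $X$ if $q\in U_\sigma(X)$ and $d(q,X)\le y+s\mu$. A demand is $s$-met if one of its items is.

**Proposition 5.** *Let $X$ be anchored and let $e=(v,t)$ be a demand. If $e$ is $s$-met, then $d(v,X)\le t+s\mu$. If $d(v,X)\le t+s\mu$ and $0\le s\le5$, then $e$ is $(s+4)$-met.*

**Proof.** The first claim is the triangle inequality. For the second, the node $x$ of $X$ nearest to $v$ has $\mu<\psi(x)\le2\sigma$. Hence it is within $\mu$ of some $x'\in N_\sigma(X,\delta)$, and $d(v,x')\le2\sigma$. The earliest cluster $q$ on a shortest path from $v$ to $x'$ belongs to $\Lambda(v)\cap\Lambda(x')$. Moreover,

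$$a_v(q)+d(q,X)\le d(v,x')+3\mu\le d(v,X)+4\mu .$$

Thus $q$ gives an item of $e$, and this item is $(s+4)$-met. □

The penalties of the demands $(v,t)$ with $t<d(v,X_0)$ add up to at most $\varphi_v(d(v,X_0))$. Consequently,

$$\text{the demands not 4-met by }X_0\text{ have total penalty at most }1. \tag{4}$$

### 3.3. Selecting few demands

We modify the penalties twice. The first step is a weighted form of a kernelization rule for hitting sets [10, Fafianie and Kratsch], followed by a repair argument. The second uses the rounding method of Beck and Fiala [1].

**Proposition 6.** *One can compute finite weights $0\le\hat\pi\le\pi$ and $\pi'\ge0$ on the demands such that:*

(a) *the scales of the demands with $\pi'_e>0$ add up to at most a constant;*

(b) *for every anchored $X$ and $s\in\{4,9\}$, the $\hat\pi$-weight and the $\pi'$-weight of the demands $s$-met by $X$ differ by at most $\varepsilon$;*

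(c) *if $X$ is anchored and the demands not 9-met by $X$ have $\hat\pi$-weight at most 2, then one can add paths of total length at most $\varepsilon$ to $X$ so that the result $X^+$ satisfies $d(v,X^+)\le t+9\mu$ for every demand $e=(v,t)$ with $\hat\pi_e<\pi_e$.*

**Proof.** Let $m$ be a large constant, fixed below. The *load* of a nonempty set $J$ of items is the total $\hat\pi$-weight of the demands $e$ with $J\subseteq I(e)$. Start from zero weights and scan the demands of scale $\sigma$. Give each the largest weight $\hat\pi_e\le\pi_e$ that keeps the load of every nonempty $J\subseteq I(e)$ at most $m^{c+1-|J|}\sigma$. Call $J$ *saturated* if its load finally equals this bound. If $\hat\pi_e<\pi_e$, then $I(e)$ contains a saturated set.

*Proof of* (c). For each saturated $J$ with no 9-met item, choose a hub $q(J)$ occurring in $J$ and join it to $X$ by a shortest path. If $J\subseteq I(v,t)$, then $d(v,q(J))\le t+9\mu\le2\sigma$. So the path has length at most $3\sigma$, and afterwards $d(v,X^+)\le t+9\mu$. Together with Proposition 5, this gives the required distances. It remains to bound the total length.

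Consider first the sets $J$ for which at least half of the load comes from demands that are not 9-met. That half is at least $m\sigma/2$, and a demand contributes to fewer than $2^c$ sets. Hence the scales of these sets add up to at most $2^{c+2}/m$.

For any other $J$, more than half of the load comes from demands having a 9-met item $i\notin J$. The load of $J\cup\{i\}$ is at most $1/m$ times that of $J$. There are therefore at least $m/2$ such items. They involve at least $m\delta/4$ hubs of $U_\sigma(X)$, each different from $q(J)$ and sharing a label with it. By (2), at most $c$ of these hubs are earlier than $q(J)$, and each of the others, $q'$, has $q(J)\in W(q')$. Thus there are at most $c|U_\sigma(X)|/(m\delta/4-c)$ distinct hubs $q(J)$ of this second kind.

By (3), the added length is at most

$$3\left(\frac{2^{c+2}}m+\frac{cc_1}{m\delta/4-c}\right).$$

We choose $m>4c/\delta$ so large that this is at most $\varepsilon$.

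*Definition of $\pi'$.* Let $\gamma=\varepsilon/\big(2^c(1+2/\delta)^cc_1\big)$. At scale $\sigma$, round each $\hat\pi_e$ up or down to a multiple of $\gamma\sigma$, as follows. Call $J$ active if more than $2^c$ of the demands containing it are still unrounded. Each demand contains fewer than $2^c$ nonempty sets, so there are fewer active sets than unrounded demands. Move the unrounded weights in a nonzero direction that preserves the active loads, with the sign that does not increase the total weight, until another weight reaches a multiple of $\gamma\sigma$. Repeat. In the end the total weight has not increased, and every load has changed by at most $2^c\gamma\sigma$.

*Proof of* (b). By inclusion–exclusion, the weight of the $s$-met demands is

$$\sum_J(-1)^{|J|+1}\,\mathrm{load}(J),$$

where $J$ runs over the nonempty sets of $s$-met items that are contained in some $I(e)$. By (2), the hubs of such a $J$ lie in $W(q)$, where $q\in U_\sigma(X)$ is the last of them. So there are at most $(1+2/\delta)^c|U_\sigma(X)|$ terms at scale $\sigma$. Summing the errors over the scales and using (3) gives at most $\varepsilon$.

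*Proof of* (a). A single item has $\hat\pi$-load at most $m^c\sigma$. By (3) and (4), the total $\hat\pi$-weight is at most $1+(2/\delta)m^cc_1$. The total $\pi'$-weight is no larger, and each positive $\pi'_e$ is at least $\gamma\sigma$. □

## 4. A short subnetwork containing a good subtree

This section is independent of Section 3. We write $d_H$ for the distance in a subnetwork $H$. Given a map $f$ from the vertices of an abstract tree $\tau$ to $V$, the *length* of an edge $ab$ of $\tau$ is $d(f(a),f(b))$.

We first treat small trees at a single scale. The result is a metric analogue of the tree closure lemma of Eiben et al. [25] for unweighted graphs.

**Proposition 7.** *Fix $h$, $M$ and $0<\eta<1$. Given a $K_h$-minor-free network, $A\subseteq V$ and $\sigma>0$, one can compute in polynomial time a subnetwork $H$ of length $O(\sigma|A|)$ with the following property. Let $\tau$ be a tree with at most $M$ edges, and let $f$ be a map of total length at most $\sigma$ whose image meets $A$. Then there is a map $f'$ into $H$, equal to $f$ on $f^{-1}(A)$, such that for every edge $ab$*

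$$d_H(f'(a),f'(b))\le d(f(a),f(b))+\eta\sigma .$$

**Proof.** Apply Fact A with diameter $\mu=\eta\sigma/4$ and range $\sigma$. Let $A'$ be the union of the sets $W(Q)$ over the clusters $Q$ meeting $A$, so that $|A'|\le c|A|$. Put into $H$ the nodes of $A$, and a shortest path from each of them to every hub in the set $W$ of its cluster.

Next consider every choice of the following data:

- a hub $q\in A'$;
- a tree with at most $M$ edges;
- an assignment of hubs of $W(q)$ to some of its leaves;
- for each edge, a bound that is a multiple of $\mu$ and at most $2\sigma$.

Test by enumeration whether the assignment extends to a map that respects the bounds. If it does, add to $H$ shortest paths realizing one such map. There are $O(|A|)$ choices, each adding length $O(\sigma)$.

Now let $\tau$ and $f$ be given. For each edge $e$ of $\tau$, fix a shortest path between the images of its ends, and let $q_e$ be the earliest cluster on it. Call $e$ *exposed* if some path in $\tau$ starts in $f^{-1}(A)$, ends with $e$, and has no edge whose cluster is earlier than $q_e$. In that case $q_e\in A'$. Subdivide each exposed edge by a vertex mapped to $q_e$, which adds at most $2\mu$ to its length. Cut $\tau$ at the new vertices.

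Every edge at a vertex of $f^{-1}(A)$ is exposed. A part containing such a vertex is therefore a star, and it is realized by the first group of paths.

Let $D$ be any other part. Its boundary edges are exposed and its inner edges are not. We claim that the cluster of every inner edge is later than the cluster of every boundary edge. Otherwise, let $g$ be an inner edge with earliest cluster, and let $e$ be a boundary edge with $q_e$ not earlier than $q_g$. The path that exposes $e$ starts outside $D$. Follow it until it has first entered $D$, and then continue inside $D$ to $g$. This exposes $g$, a contradiction.

Let $q\in A'$ be the last of the boundary clusters of $D$. For each boundary edge $e$, the fixed shortest paths along $D$ give a walk from $q$ to $q_e$ of length at most $\sigma$. By the claim, this walk meets no cluster earlier than $q_e$. Hence $q_e\in W(q)$. So $D$, with its boundary hubs and with its edge lengths rounded up to multiples of $\mu$, is one of the choices above, and it has a realization in $H$.

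The realizations of the parts agree at the cut vertices. Each original edge has grown by at most $4\mu=\eta\sigma$. □

Applying Proposition 7 directly at all scales would multiply the length by the number of scales. To avoid this, at each scale we contract the short edges of a spanning tree on the terminals, a device familiar from light spanners [7,16]. The contraction loses track of where a small tree is attached. We show that a bounded number of short links repairs the damage.

**Theorem 3.** *Fix $h$ and $0<\alpha\le1$. Let $G$ be $K_h$-minor-free, let $r\in R\subseteq V$, and let $\psi:R\to[0,\infty)$ satisfy $\psi(r)=0$ and $\sum_{v\in R}\psi(v)\le B$. Call a subtree $X$ admissible if $\ell(X)\le B$ and $d(v,X)\le\psi(v)$ for all $v\in R$, and suppose that one exists. One can compute in polynomial time a connected subnetwork $H\supseteq R$ of length $O(B)$ such that, for every admissible $X$, there is a subtree $X'\subseteq H$ with*

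$$\ell(X')\le\ell(X)+\alpha B,\qquad d_H(v,X')\le d(v,X)+\alpha\psi(v)\quad(v\in R).$$

**Proof.** Put $k=\lceil12/\alpha\rceil$, $M=2^{k+2}$, $\beta=\alpha/(108M)$ and $\eta=\alpha\beta/4$. The nodes of $R$ are called terminals.

*Construction.* Take a minimum spanning tree $\mathcal T$ of the complete graph on $R$ with weights $d(v,v')+\psi(v)+\psi(v')$. Its weight is at most $6B$, as is seen by ordering the terminals along a double traversal of an admissible subtree. Realize its edges by shortest paths, and let $Y$ be their union. Let $Y_\sigma$ be the union of the paths for the edges of weight at most $\eta\sigma$.

For each scale $\sigma$ between the shortest edge length and $18B$, apply Proposition 7 to the contracted network $G/Y_\sigma$ and the image $A_\sigma$ of $R$. Regard the resulting edges as edges of $G$. Let $H$ be the component containing $R$ of the union of all these edges with $Y$.

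The number $|A_\sigma|-1$ is at most the number of edges of $\mathcal T$ of weight greater than $\eta\sigma$. Hence $\sum_\sigma\sigma|A_\sigma|\le36B+12B/\eta$, and $\ell(H)=O(B)$.

*Cutting $X$ into pieces.* Root the admissible tree $X$ at $r$. For each terminal $v$, attach to its nearest node in $X$ two pendant edges, called *tails*, whose leaves are mapped to $v$. The second tail serves only to avoid vertices with one child. All other edges are *ordinary*. Delete the branches without tails, suppress the vertices with one child, and split the vertices with more than two children using ordinary edges of length zero. We obtain a full binary tree with a map $f$. Its ordinary length is at most $\ell(X)$, and its total length is at most $3B$.

We split this tree as in Borchers and Du [2]. From an inner vertex $a$, go to the left child and then always to the right, ending at a terminal $\theta(a)$. These paths are edge disjoint. So for some residue modulo $k$, the inner vertices whose depth has that residue satisfy $\sum_a d(f(a),\theta(a))\le3B/k$. Cut the tree at these vertices, except the root. Give each of the two copies of a cut vertex $a$ an ordinary edge to a new leaf mapped to $\theta(a)$. The new leaves and the root are called *joints*.

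Each piece has at most $M$ edges. The ordinary length is now at most $\ell(X)+6B/k$, and the total length is at most $9B$. Discard the pieces of length zero, since each is mapped to a single terminal that is the image of a joint. The *scale* of any other piece is the scale $\sigma$ for which its length lies in $(\sigma/2,\sigma]$. These scales add up to at most $18B$.

Finally, in a piece of scale $\sigma$, declare each tail to a terminal with $\psi(v)\le\beta\sigma$ to be ordinary, and its leaf to be a joint. This adds at most $M\beta\sigma$ to the ordinary length. A *joint terminal* is the image of a joint, including those of discarded pieces.

*Replacing the pieces.* We process the pieces by nondecreasing scale and grow a subgraph $Z$ of $H$. Initially $Z$ consists of the joint terminals. We maintain two properties.

(i) $Z$ becomes connected if, for each unprocessed piece, the joint terminals of that piece are identified.

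(ii) A terminal with a tail in a processed piece has $d_H(v,Z)\le d(v,X)+\alpha\psi(v)$.

Consider the next piece, of scale $\sigma$. Let $v$ be a terminal with $\psi(v)\le\eta\sigma$. Either $v$ is a joint terminal, or it has a tail in a piece of scale $\sigma'<\psi(v)/\beta<\sigma$, which has already been processed. In both cases $d_H(v,Z)\le2\eta\sigma$. Every node of $Y_\sigma$ is within $\eta\sigma$, along $Y_\sigma$, of such a terminal. Therefore

$$d_H(y,Z)\le3\eta\sigma\qquad\text{for every node }y\text{ of }Y_\sigma. \tag{5}$$

Apply Proposition 7 to the image of the piece in $G/Y_\sigma$, and undo the contraction. We obtain a map $f'$ into $H$ that agrees with $f$ at the joints and at the leaves of the tails. For each edge $ab$ we also obtain a path from $f'(a)$ to $f'(b)$ whose edges outside $Y_\sigma$ have total length at most $d(f(a),f(b))+\eta\sigma$.

The ordinary edges form a subtree of the piece. Let $\Gamma$ be the union of their paths, which is connected. Add to $Z$ all nodes of $\Gamma$ and the edges of $\Gamma$ outside $Y_\sigma$. This costs at most the ordinary length of the piece plus $M\eta\sigma$.

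Consider the components of $Z$ after the identifications for the pieces that come later. Call a component *live* if it contains $f'(a)$ for a vertex $a$ of the ordinary subtree. There are at most $M+1$ live components. By (i), every component that meets the previous $Z$ is live.

Suppose that there are at least two live components. Measure lengths in $H$ with the edges of the current $Z$ counted as zero. Each edge of $\Gamma$ then has length at most $\eta\sigma$. Each node of $\Gamma$ is within $3\eta\sigma$ of a live component. Indeed, on following $\Gamma$ from that node we reach, at no cost, either some $f'(a)$ or a node of $Y_\sigma$, and in the second case (5) applies.

Assign to each node of $\Gamma$ such a live component, using its own component if that is live. As $\Gamma$ is connected and meets every live component, the ends of some edge of $\Gamma$ receive different components. We can thus merge two live components by adding length at most $7\eta\sigma$. After at most $M$ mergers only one remains. Delete the components that are not live. Property (i) is restored, and nothing of the previous $Z$ has been removed.

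For (ii), follow the path of a tail from its terminal $v$. After length at most $d(v,X)+\eta\sigma$ it reaches either $Z$ or $Y_\sigma$. Since $\psi(v)>\beta\sigma$, inequality (5) gives

$$d_H(v,Z)\le d(v,X)+4\eta\sigma\le d(v,X)+\alpha\psi(v).$$

At the end, $X'=Z$ is connected and satisfies the distance bounds. Its length is at most

$$\ell(X)+6B/k+18BM(\beta+8\eta)\le\ell(X)+\alpha B.\qquad\square$$

## 5. Finding a near-optimal subtree

**Proof of Theorem 1.** We try every node as $r$. A run is abandoned if one of the bounds proved for its computed objects fails. It therefore suffices to analyse a run under the assumptions of Section 3.

*The subnetwork.* Let $R$ consist of $P$ and the nodes having a demand with $\pi'_e>0$. By Propositions 4(b) and 6(a), $\sum_R\psi(v)\le B$ for a constant $B\ge2$. Apply Theorem 3 with $\alpha=\min\{\delta/2,\varepsilon/B\}$. It gives a subnetwork $H$ whose length is bounded by a constant. Since $X_0$ is admissible, $H$ contains a subtree $X_1$ with

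$$\ell(X_1)\le1+3\varepsilon,\qquad d_H(v,X_1)\le d(v,X_0)+\alpha\psi(v)\quad(v\in R).$$

Let $\Delta=\alpha\varepsilon/3$. Fact B, with a constant number of classes, gives a set of edges of length at most $\Delta/2$ whose contraction leaves $H$ with bounded treewidth. Give these edges length zero, and round all other lengths down to multiples of $\Delta/(2|E|)$. Denote the new lengths and distances in $H$ by $\ell'$ and $d'$. The total *deficit* $\ell(H)-\ell'(H)$ is at most $\Delta$.

*The dynamic program.* We seek a subtree $X_2\subseteq H$ containing $r$, subject to

$$\ell'(X_2)\le1+3\varepsilon,\quad d'(v,X_2)\le(1+\alpha)\psi(v)\ \ (v\in R),\quad d'(p,X_2)\le(\tfrac23+\alpha)\psi(p)\ \ (p\in P),$$

that maximizes the $\pi'$-weight of the demands $(v,t)$ with $d'(v,X_2)\le t+4\mu+\alpha\psi(v)$.

This problem can be solved exactly in polynomial time. Contract the edges of length zero. The treewidth is then bounded, and lengths and distances take polynomially many values. Assign a value $D(x)$ to each node. Require the nodes of value zero to be connected by the chosen edges, and require every other node $x$ to have a neighbour $y$ with $D(x)\ge\ell'(xy)+D(y)$. Such values are upper bounds on the distances to the subtree, and the true distances qualify. The distance constraints and the objective are monotone in the individual values.

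For a bag of a tree decomposition, a state records the values of its nodes, which of them already have the required neighbour, the partition of its zero-valued nodes into components, and the length used. There are polynomially many states, and the usual recursion applies.

The subtree $X_1$ is feasible for this problem. By Proposition 5, it earns the $\pi'$-weight of all the demands 4-met by $X_0$.

*Restoring the lengths.* For each $v\in R$ fix a $d'$-shortest path to $X_2$. Start from $X_2$. Whenever the part of such a path before it first meets the current subtree has deficit greater than $\alpha\psi(v)$, add that part. Its $\ell'$-length is at most $2\psi(v)$, so its true length is at most $3/\alpha$ times its deficit. The added parts and $X_2$ are edge disjoint. The resulting subtree $X_3$ therefore satisfies

$$\ell(X_3)\le\ell'(X_2)+3\Delta/\alpha\le1+4\varepsilon,\qquad d(v,X_3)\le d'(v,X_2)+\alpha\psi(v)\quad(v\in R).$$

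Since $\alpha\le1/20$, the subtree $X_3$ is anchored. Since $2\alpha\psi(v)\le\mu$, each demand of positive $\pi'$-weight earned by $X_2$ has $d(v,X_3)\le t+5\mu$. By Proposition 5 it is 9-met by $X_3$.

*Restoring the customers.* We have shown that the $\pi'$-weight 9-met by $X_3$ is at least the $\pi'$-weight 4-met by $X_0$. Apply Proposition 6(b) to both subtrees and use (4). It follows that the demands not 9-met by $X_3$ have $\hat\pi$-weight at most $1+2\varepsilon$.

Let $X=X_3^+$ be given by Proposition 6(c), so that $\ell(X)\le1+5\varepsilon$. A demand $(v,t)$ with $d(v,X)>t+9\mu$ has $\pi_e=\hat\pi_e$ and is not 9-met by $X_3$. These demands therefore have total penalty at most $1+2\varepsilon$.

Put $z_v=\max\{d(v,X)-10\mu,0\}$, where $\mu$ corresponds to the scale of $v$, and put $z_v=0$ if $\psi(v)=0$. Because $d(v,X)\le\psi(v)$, every positive multiple $t$ of $\mu$ with $t+9\mu<d(v,X)$ defines a demand. Their penalties telescope to at least $\varphi_v(z_v)$. Hence $\sum_v\varphi_v(z_v)\le1+2\varepsilon$.

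Finally, $10\mu\le20\delta\psi(v)\le\varepsilon\delta_0\psi(v)$, so $d(v,X)\le z_v+\varepsilon\delta_0\psi(v)$. Convexity and Proposition 4(c) yield

$$\sum_v\varphi_v\!\left(\frac{d(v,X)}{1+3\varepsilon}\right)\le\frac{1}{1+3\varepsilon}\left(\sum_v\varphi_v(z_v)+\varepsilon\sum_v\varphi_v(\delta_0\psi(v))\right)\le1 .$$

Only polynomially many scales occur, so every step takes polynomial time. Rescaling $\varepsilon$ proves the discrete case, and Proposition 2 gives the continuous case. □

To pass to ordered medians we use the threshold formula of Ogryczak and Tamir [20] and the enumeration of thresholds in [5].

**Proof of Theorem 2.** By Proposition 2 it suffices to treat the discrete model. Let $X^*$ be optimal and let $\varepsilon\le1$. If $C(X^*)=0$, apply Theorem 1 with $\varphi_v(t)=\infty$ for $t>0$ at the nodes that have positive weight in a nonzero term of $C$, and with $\varphi_v=0$ elsewhere. Suppose now that $C(X^*)>0$.

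Consider one term of $C$. It equals $\sum_k(\lambda_k-\lambda_{k+1})S_k(x)$, where $\lambda_{n+1}=0$ and

$$S_k(x)=x_{(1)}+\dots+x_{(k)}=\min_{t\ge0}\Big\{kt+\sum_v(x_v-t)^+\Big\}.$$

The minimum is attained at $t=x_{(k)}$. Let $x^*$ be the vector of weighted distances to $X^*$. Guess $z=x^*_{(1)}$, which has at most $n^2$ possible values. Form the grid $z,\ z/(1+\varepsilon),\ z/(1+\varepsilon)^2,\dots$, ending with the first value that is at most $\varepsilon z/n$.

For each $k$, let $k'\le k$ be the largest integer of the form $\lceil(1+\varepsilon)^i\rceil$ with $i\ge0$. Let $t_k$ be the least grid value that is at least $x^*_{(k')}$. The sequence $(t_k)$ is determined by a monotone map between two sets of size $O(\varepsilon^{-1}\log(n/\varepsilon))$, so it has polynomially many possibilities. Since $k\le(1+\varepsilon)k'$,

$$kt_k+\sum_v(x_v^*-t_k)^+\le(1+\varepsilon)^2S_{k'}(x^*)+\varepsilon z\le(1+4\varepsilon)S_k(x^*).$$

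Guess the thresholds for all $j$ terms. Summing over the terms, let

$$a=\sum(\lambda_k-\lambda_{k+1})kt_k,\qquad\varphi_v(y)=\sum(\lambda_k-\lambda_{k+1})(w_vy-t_k)^+ .$$

The $\varphi_v$ are cost functions. Regarded as a function of a distance vector $y$, the objective satisfies $C(y)\le a+\sum_v\varphi_v(y_v)$. At $X^*$ the right-hand side is at most $(1+4\varepsilon)C(X^*)$.

Let $z_0$ be the sum of $\lambda_1z$ over the terms, so that $z_0\le C(X^*)\le nz_0$. Among $O(n/\varepsilon)$ positive multiples of $\varepsilon z_0$ we can guess a number $S$ with

$$\sum_v\varphi_v(d(v,X^*))\le S,\qquad a+S\le(1+5\varepsilon)C(X^*).$$

Theorem 1, applied to the functions $\varphi_v/S$, returns a subtree $X$ of length at most $(1+\varepsilon)L$. As $C$ is homogeneous in the distances, $C(X)\le(1+\varepsilon)(a+S)$. We output the best subtree over all guesses and rescale $\varepsilon$. □

## 6. Conclusion

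The centdian and convex ordered median subtree problems, solved on trees in [21,24], can be approximated arbitrarily well in both length and cost on every class of networks that excludes a fixed minor. Unless P = NP, this fails without the slack in the length, and it fails on general networks.

The result concerns complexity rather than practice, since the degree of the polynomial depends very strongly on $h$ and $\varepsilon$. We do not know whether the degree can be made independent of $\varepsilon$, or whether the slack in the length alone suffices to attain the optimal cost. Our argument also does not cover path shaped facilities, because the links added in Theorem 3 create branches.
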